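# Optimistic planning beats every polynomial rate on almost every smooth system

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of optimistic planning after $n$ node expansions is bounded by a power of $n$ whose exponent depends on $\kappa$, the branching factor of the tree of near-optimal action sequences. Since $\kappa$ is defined through the unknown optimal value function, this bound does not say which systems are easy. We prove that $\kappa=1$ for almost every smooth control problem, uniformly in the initial state, for any dimension, number of actions and discount factor. The unmodified algorithm of Hren and Munos therefore typically converges faster than every power of $n$. On almost every $C^1$ problem it reaches accuracy $\epsilon$ with a number of model calls polynomial in $\log(1/\epsilon)$, whereas every algorithm needs a power of $1/\epsilon$ in the worst case. For arbitrary fixed Lipschitz dynamics and almost every reward, we identify the only obstruction to $\kappa=1$: a state lying on two different optimal cycles.

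## 1 Introduction

We consider a deterministic system with $K$ actions, discount factor $\gamma$ and a state space of dimension $m$, accessed through a generative model. Hren and Munos [HM08] proposed to explore its look-ahead tree by always expanding a leaf with the highest upper bound. They proved a regret bound of order $n^{-\log(1/\gamma)/\log\kappa}$, where $\kappa\in[1,K]$ is the branching factor of the near-optimal subtree. Nothing is gained over uniform search in the worst case, so they asked for relevant classes of problems on which optimism does better. They obtained $\kappa=1$ by assuming a fixed gap between actions along the optimal path, and they measured $\kappa\approx1.04$ in an experiment.

Quantities of the same kind govern later results on noisy rewards [BM10], stochastic transitions [BM12, GVM16], unknown reward scales [BGHV19] and merged states [LM20]; see [Mun14] for a survey. These results take the branching factor as a parameter. Stability assumptions give other bounds [GPB+19]. Smoothness alone does not remove the polynomial cost: for non-expansive deterministic dynamics of smoothness $k$, the minimax number of calls needed to estimate the value at one state is $\epsilon^{-\chi+o(1)}$, with $\chi=\log K/(\frac km\log K+\log\frac1\gamma)$ [Bel26].

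We show that this polynomial regime is exceptional. Write $R(n)$ for the regret of optimistic planning from the worst initial state. **For almost every pair of $C^k$ dynamics and rewards, $\kappa=1$.** More precisely (Theorem 3), with constants $C,c>0$ depending on the problem,

$$R(n)\le\begin{cases}C\exp(-n^{c}) & \text{if } k=1,\\ C\exp(-(\log n)^{1+c}) & \text{if } k<\infty,\\ C_s\,n^{-s}\ \text{ for every } s& \text{if } k=\infty.\end{cases}$$

"Almost every" is meant in the sense of prevalence [HSY92]: starting from any problem, the bounds hold with probability one after an arbitrarily small random $C^k$ perturbation. No stability, convexity or gap assumption is made.

Random inputs are known to help in tree search [KP83], in optimistic optimization of a Brownian path [GVM18], and in the smoothed analysis [ST04] of discounted games on finite graphs [LS26, ACL26]. The tree and graph models draw an independent reward for each edge. Here one smooth function supplies all the rewards of an infinite tree. Nearby states receive almost the same perturbation, a trajectory may return to the same near-tie many times, and one draw must work for a continuum of initial states.

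Several ideas in the proof have precedents. Lemma 1 is an isolation argument in the spirit of [MVV87, BV06]. That generic degeneracy in a finite-dimensional family is bounded in terms of its dimension is familiar from Bernard and Contreras [BC08]. Tsujii [Tsu01] used codimension counting to control tangencies between discounted sums along the branches of an expanding map. Close returns are the central difficulty in the work of Kaloshin and Hunt on prevalent diffeomorphisms [KH07]. None of their theorems is used below.

Section 2 expresses $\kappa$ in terms of exactly optimal sequences. Section 3 perturbs the rewards and Section 4 the dynamics. Section 5 treats three concrete families of systems.

## 2 Planning in a typical system

Let $X\subset[0,1]^m$ be compact and nonempty, and let $|\cdot|$ be the sup norm. Let $A$ be a set of $K\ge2$ actions, $0<\gamma<1$, and $H=1/(1-\gamma)$. A problem consists of Lipschitz maps $f_a:X\to X$ and Lipschitz rewards $r(\cdot,a):X\to\mathbb R$, for $a\in A$. It is *admissible* if the rewards lie in $[0,1]$. Statements about regret always concern admissible problems.

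A word $u=a_0\dots a_{p-1}$ of length $|u|=p$, applied from $x_0=x$, produces a trajectory $x_{t+1}=f_{a_t}(x_t)$ ending at $f_u(x)=x_p$. With $V$ the optimal value function, the *loss* of $u$ is

$$\Delta(x,u)=V(x)-\sum_{t<p}\gamma^tr(x_t,a_t)-\gamma^pV(x_p)=\sum_{t<p}\gamma^t\Delta(x_t,a_t).$$

The numbers $\Delta(x,a)$, $a\in A$, are nonnegative and the smallest is zero. Let $g(x)$ be the second smallest, counted with multiplicity. We call $x$ a *tie* if $g(x)=0$. Define

$$N_d(x)=\#\{u\in A^d:\Delta(x,u)\le H\gamma^d\},\qquad N_d=\max_xN_d(x),\qquad\kappa=\limsup_{d\to\infty} N_d^{1/d}.$$

The words counted by $N_d(x)$ form level $d$ of the tree $\mathcal T_\infty$ of [HM08]. Thus $\kappa$ bounds the branching factor of that tree at every initial state.

Optimistic planning gives each leaf $u$ the upper bound $U(u)+H\gamma^{|u|}$, where $U(u)$ is the discounted reward collected along $u$. At each round it expands a leaf with the highest bound, using $K$ calls to the model. After $n$ expansions it returns a word $u_n$ maximizing $U$. We set

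$$R(n)=\sup_{x\in X}\,[V(x)-U(u_n)].$$

This bounds the regret of the first action of $u_n$. By [HM08, Proposition 1], $HR(n)$ bounds the loss of the resulting closed-loop policy.

The highest bound is always at least $V(x)$. So an expanded word of length $d$ has $U\ge V(x)-H\gamma^d$ and is counted by $N_d(x)$. This argument, from [HM08], gives

$$n>N_0+\dots+N_{d-1}\quad\Longrightarrow\quad R(n)\le H\gamma^d.\tag{1}$$

Let $L\ge2$ bound the Lipschitz constants of the $f_a$, and fix $\beta\in(0,1]$ with $\gamma L^\beta<1$. The rewards are $\beta$-Hölder, so the return of any infinite action sequence is $\beta$-Hölder in $x$, with a constant proportional to $\sum_t(\gamma L^\beta)^t$. Both $V$ and $V-\Delta(\cdot,u)$ are suprema of such returns. Hence

$$V,\ g\text{ and all the }\Delta(\cdot,u)\text{ are $\beta$-Hölder with a common constant }C_0.\tag{2}$$

Call a word *$\epsilon$-good from $x$* if $\Delta(x_t,a_t)\le\epsilon$ at each of its steps. Let $W(p,\epsilon)$ be the maximum over $x$ of the number of $\epsilon$-good words of length $p$.

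**Proposition 1.**

*(a) For $1\le p\le d$, we have $N_d\le W(p,H\gamma^{d-p})\,N_{d-p}$.*

*(b) For each $p$ there is $\epsilon>0$ with $W(p,\epsilon)=W(p,0)$.*

*(c) We have $\kappa=\inf_pW(p,0)^{1/p}$. Both $N_d$ and $\kappa$ are upper semicontinuous in $(f,r)$ for uniform convergence.*

*Proof.* (a) A word counted by $N_d(x)$ satisfies $\Delta(x_t,a_t)\le H\gamma^{d-t}$ for all $t<d$. Its suffix from time $p$ is counted by $N_{d-p}(x_p)$.

(b) Otherwise there are $\epsilon_i\to0$, a convergent sequence of states $y_i$, and a fixed set of $W(p,0)+1$ words that are $\epsilon_i$-good from $y_i$. These words are $0$-good from the limit state, a contradiction.

(c) Parts (a) and (b) give $\kappa\le W(p,0)^{1/p}$, and $N_d\ge W(d,0)$ gives the reverse inequality. Truncating the horizon shows that $\Delta(x,u)$ is jointly continuous in $(x,f,r)$. The compactness argument of (b) then shows that $N_d$ and $W(p,0)$ are upper semicontinuous, and so is the infimum $\kappa$. □

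We now define the perturbation. Fix a smooth $\psi:\mathbb R^m\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^m$ and vanishes outside $(-1,1)^m$. For $k\in\{1,2,\dots,\infty\}$ and $0<\sigma\le1$, set

$$\xi(x)=\sum_{j\ge1}\alpha_j\sum_{i\in\mathbb Z^m}\theta_{j,i}\,\psi(2^jx-i),\qquad\alpha_j=\begin{cases}\sigma j^{-2}2^{-kj}&k<\infty,\\ \sigma j^{-2}2^{-j^2}&k=\infty,\end{cases}$$

where the $\theta_{j,i}$ are independent and uniform on $[-1,1]$. At most $2^m$ bumps of each level $j$ are nonzero at any point. So the series converges in $C^k$, uniformly in the coefficients, and has size $O(\sigma)$. Its law has compact support in $C^k([0,1]^m)$. Note that $\alpha_j\le2^{-j}$, and that $\alpha_j\ge\sigma2^{-(k+2)j}$ for finite $k$. To *perturb* a function means to add an independent copy of $\xi$ for each action and each coordinate.

The *level-$j$ bump at $z$* is the one whose center is nearest to $z$, chosen by a fixed rule. It equals $1$ at $z$ and vanishes at distance $2^{1-j}$ or more from $z$. If $|z-z'|>2^{1-j}$, the centers of their bumps are at least two grid steps apart, so these bumps are never both nonzero.

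Below, $C$ denotes a constant that may change from line to line. It may depend on the fixed data, but not on states, words, lengths, levels or precisions. When an event quantifies over states, we bound its outer probability.

## 3 Typical rewards

In this section $f$ is fixed and arbitrary, and $r$ is a perturbation of an arbitrary Lipschitz reward. The constant $C_0$ in (2) can be taken deterministic. Fix integers

$$T\ge1\text{ with }H\gamma^T\le\tfrac14,\qquad M=\lceil m/\beta\rceil+1,\qquad M_*=(4T+1)M.$$

### 3.1 The probability of near-ties

A *fork* consists of a state $z$, its *base*, and two words $u,w\in A^T$ with different first letters. Its *trace* is the list of the $2T$ states that these words visit from $z$ at times $1,\dots,T$. It is *$\epsilon$-optimal* if both words have loss at most $\epsilon$. Any state with $g(z)\le\epsilon$ carries an $\epsilon$-optimal fork: take the two best actions and continue optimally.

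A family of forks with bases $z_i$ is *$(j,h)$-separated* if, for each $i$:

- the bases and traces of the other forks are at distance more than $2^{1-j}$ from $z_i$;
- each point of the trace of fork $i$ is at distance at most $h$, or more than $2^{1-j}$, from $z_i$.

This property does not involve the rewards.

**Lemma 1.** *For a fixed $(j,h)$-separated family of $I$ forks, the probability that all are $\epsilon$-optimal is at most $\big(C(\epsilon+h^\beta)/\alpha_j\big)^I$.*

*Proof.* Write the forks as $(z_i,u_i,w_i)$. Let $\theta_i$ be the coefficient of the level-$j$ bump at $z_i$ in the reward of the first action of $u_i$. Condition on all coefficients other than $\theta=(\theta_1,\dots,\theta_I)$. The $I$ bumps do not overlap, so each $V(x)$ is $H\alpha_j$-Lipschitz in $\theta$.

For $y\in\{u_i,w_i\}$, let $x_q$ and $r_q$ be the states and rewards along $y$ from $z_i$. If $|x_t-z_i|\le h$ for some $1\le t\le T$, take the first such $t$ and put

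$$J_y=(1-\gamma^t)^{-1}\sum_{q<t}\gamma^qr_q.$$

Otherwise put $J_y=\sum_{q<T}\gamma^qr_q+\gamma^TV(x_T)$.

If $\Delta(z_i,y)\le\epsilon$, then $|V(z_i)-J_y|\le\epsilon'$, where $\epsilon'=H(\epsilon+C_0h^\beta)$. This is immediate in the second case. In the first case, the prefix of length $t$ has loss at most $\epsilon$ and $|V(x_t)-V(z_i)|\le C_0h^\beta$. Therefore $G_i=J_{u_i}-J_{w_i}$ satisfies $|G_i|\le2\epsilon'$ on the event considered.

By separation, the rewards $r_q$ with $q\ge1$ that occur in $J_y$ do not depend on $\theta$. Neither does the first reward of $w_i$. The first reward of $u_i$ is a constant plus $\alpha_j\theta_i$. Thus

$$G_i(\theta)=\lambda_i\alpha_j\theta_i+E_i(\theta),$$

where $\lambda_i\ge1$ is constant and $E_i$ has Lipschitz constant at most $2\gamma^TH\alpha_j\le\alpha_j/2$.

Let $\theta,\theta'$ both belong to the event, and choose $i$ with $|\theta_i-\theta_i'|=|\theta-\theta'|$. Then $4\epsilon'\ge|G_i(\theta)-G_i(\theta')|\ge\frac12\alpha_j|\theta-\theta'|$. The event thus lies in a cube of side $8\epsilon'/\alpha_j$, and its probability is at most $(4\epsilon'/\alpha_j)^I$. □

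**Lemma 2.** *For each $z\in X$, we have $\mathbb P(g(z)=0)=0$. If $k<\infty$, then $\mathbb P(g(z)\le\epsilon)\le C\epsilon^{c_0}$, where $c_0>0$ depends only on $k,\beta,T$.*

*Proof.* There are at most $K^{2T}$ forks at $z$, so it suffices to treat one of them. It is $(j,0)$-separated for large $j$, and Lemma 1 gives the first claim.

For the second, let $b=\lceil(k+3)/\beta\rceil$ and $c_0=b^{-(2T+1)}$. We may assume $\epsilon^{c_0}\le\frac12$. Let $j_0\ge1$ be the largest integer with $\epsilon^{c_0}\le2^{-j_0}$. The $2T+1$ intervals

$$(2^{1-bj},2^{1-j}],\qquad j=j_0,\ j_0b,\ \dots,\ j_0b^{2T},$$

are disjoint. One of them contains none of the $2T$ distances from $z$ to the trace. For that $j$, the fork is $(j,2^{1-bj})$-separated and $\epsilon\le2^{-bj}$. Lemma 1 bounds the probability by $C2^{-(k+3)j}/\alpha_j\le C2^{-j_0}\le C\epsilon^{c_0}$. □

Each near-tie costs a factor of order $\epsilon$, while the freedom to choose the initial state gains only $\epsilon^{-m/\beta}$. To use this, let $\mathcal E(p,j,\epsilon)$ be the event that some trajectory of length $p$, from some initial state, contains $M_*$ states such that:

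- they are pairwise more than $2^{3-j}$ apart;
- each carries an $\epsilon$-optimal fork whose trace points either equal its base or are more than $2^{2-j}$ from it.

**Lemma 3.** *For $p\ge1$ and $0<\epsilon\le2^{-j}$, we have $\mathbb P(\mathcal E(p,j,\epsilon))\le C^p\,\epsilon\,\alpha_j^{-M}$.*

*Proof.* Suppose that the event occurs. Join two of the forks when the trace of one comes within $2^{2-j}$ of the base of the other. A trace point is that close to at most one base, so this graph has average degree at most $4T$. By Turán's theorem it has an independent set of $M_*/(4T+1)=M$ forks. Keep only these.

Put $h=2\epsilon^{1/\beta}\le2^{1-j}$. Fix in advance a net in $X$ of mesh $L^{-p-T}h/2$, with at most $C^p\epsilon^{-m/\beta}$ points. Move the initial state to a nearest net point, keeping all words unchanged. Each base and each trace point moves by at most $h/2$. The new forks are $(j,h)$-separated, and by (2) they are $(1+C_0)\epsilon$-optimal.

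The new family is determined by a net point, a word of length $p$, a choice of $M$ times and $2M$ words of length $T$. There are at most $C^p\epsilon^{-m/\beta}$ possibilities. By Lemma 1, each separated one has probability at most $(C\epsilon/\alpha_j)^M$. Since $M-m/\beta\ge1$, the lemma follows. □

### 3.2 The branching factor

A state $z$ is *periodic* if $f_u(z)=z$ for some nonempty word $u$. An *optimal figure-eight* is a state $z$ with two words $u,w$ that have different first letters, are $0$-good from $z$, and satisfy $f_u(z)=f_w(z)=z$.

**Theorem 1.** *For any Lipschitz dynamics and any $k\le\infty$, the following statements hold almost surely.*

*(a) Every trajectory, from every initial state, contains fewer than $M_*$ distinct ties.*

*(b) We have $\kappa>1$ if and only if there is an optimal figure-eight.*

*(c) If $f$ has at most countably many periodic states, then $W(p,0)\le K^{M_*}$ for all $p$, and $\kappa=1$.*

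*Proof.* (a) Suppose that a trajectory of length $p$ contains $M_*$ distinct ties, and attach a $0$-optimal fork to each. Take $j$ so large that $2^{3-j}$ is below every nonzero distance among the bases and trace points. Then $\mathcal E(p,j,\epsilon)$ occurs for all $\epsilon>0$. By Lemma 3 this has probability zero for each pair $(p,j)$.

(b) Given an optimal figure-eight, the words $u^{|w|}$ and $w^{|u|}$ are distinct, have the same length $q$, and can be concatenated freely with no loss. Hence $\kappa\ge2^{1/q}$.

Suppose now that there is none. Call an optimal action at $z$ *returning* if it begins a $0$-good word that leads back to $z$. Each state has at most one returning action. A $0$-good word that takes a non-returning action at a tie never visits that tie again. By (a), it does this fewer than $M_*$ times. Given the initial state, these times and actions determine the word. So $W(p,0)\le(Kp+1)^{M_*}$, and Proposition 1(c) gives $\kappa=1$.

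(c) By Lemma 2, almost surely no periodic state is a tie. Then no trajectory visits a tie twice. By (a), each path in the tree of $0$-good words has fewer than $M_*$ branchings, so each level has at most $K^{M_*}$ nodes. □

### 3.3 Rates

To obtain a rate we need a quantitative form of the assumption in (c). For a nonempty word $u$, write $z_q$ for the trajectory from $z$, and let

$$P_u(\delta,\rho)=\{z\in X:\ |f_u(z)-z|\le\delta,\ \ |z_q-z|>\rho\text{ for all }0<q<|u|\}.$$

For $\eta>0$ and $0<\nu\le1$, we say that $f$ is *$(\eta,\nu)$-sparse* if there is $C$ with the following property. For all nonempty $u$ and all $\delta=2^{-\ell}$ with $\ell\ge1$ an integer, the set $P_u(\delta,\delta^\nu)$ is covered by at most $C^{|u|}\delta^{-\eta}$ balls of radius $\delta$ centered in $X$.

**Theorem 2.** *Let $k<\infty$ and $\eta=c_0\beta/2$. Suppose that $f$ is $(\eta,\nu)$-sparse, and let $\tau\ge1$ be an integer with $2^{-\tau}<\nu$. Almost surely there are $C,c>0$ such that:*

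*(a) if $\tau=1$, then $N_d\le(d+1)^C$ and $R(n)\le C\exp(-n^c)$;*

*(b) if $\tau>1$, then $N_d\le\exp(Cd^{1-1/\tau})$ and $R(n)\le C\exp(-(\log n)^{1+c})$.*

*Proof. Step 1: near-ties are not revisited quickly.* We claim that almost surely there is an integer $B\ge1$ such that, with $\delta_p=2^{-Bp^\tau}$, for all $p,z,u$,

$$g(z)\le\delta_p\ \text{ and }\ 1\le|u|\le p\quad\Longrightarrow\quad|f_u(z)-z|>\delta_p.\tag{3}$$

Let $F_p$ be the event that some set $P_u(\delta_p,\delta_p^\nu)$ with $|u|\le p$ contains a state with $g\le\delta_p$. On this event, $g\le(1+C_0)\delta_p^\beta$ at the center of one of the covering balls. Lemma 2 gives

$$\mathbb P(F_p)\le C^p\delta_p^{c_0\beta-\eta}=C^p\delta_p^{\eta}.$$

The sum over $p$ tends to zero as $B\to\infty$. So almost surely there are arbitrarily large $B$ for which no $F_p$ occurs. Since $\nu>2^{-\tau}$, we can choose such a $B$ that also satisfies

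$$2L^p\delta_p^\nu\le\delta_{\lfloor p/2\rfloor}\qquad\text{for all }p\ge2.$$

Suppose that (3) fails for some $p,z,u$, with $p$ minimal. Since $F_p$ does not occur, $|z_q-z|\le\delta_p^\nu$ for some $0<q<|u|$. Cut $u$ at $q$. Each of the two pieces, applied from $z$, ends within $L^p\delta_p^\nu+\delta_p\le\delta_{\lfloor p/2\rfloor}$ of $z$. One piece has length at most $\lfloor p/2\rfloor$, and $g(z)\le\delta_{\lfloor p/2\rfloor}$. This contradicts minimality.

*Step 2: a window contains few near-ties.* For each integer $B$, put $j_p=Bp^\tau+3$ and $\epsilon_p=2^{-B'p^\tau}$. By Lemma 3 we can choose $B'=B'(B)$ so that $\epsilon_p\le2^{-j_p}$ and $\sum_p\mathbb P(\mathcal E(p,j_p,\epsilon_p))<\infty$. Almost surely, for every $B$, only finitely many of these events occur.

Take the $B$ of Step 1 and $p\ge T$. Suppose that a trajectory of length $p$ has $g(x_t)\le\epsilon_p$ at $M_*$ different times. By (3), these states are pairwise more than $\delta_p=2^{3-j_p}$ apart. Each carries an $\epsilon_p$-optimal fork whose trace, again by (3), stays more than $\delta_p$ from its base. Thus $\mathcal E(p,j_p,\epsilon_p)$ occurs.

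The tree of $\epsilon_p$-good words branches only where $g\le\epsilon_p$. Hence $W(p,\epsilon_p)\le K^{M_*}$ for all large $p$.

*Step 3: concatenating windows.* Let $p=\lfloor c_1d^{1/\tau}\rfloor$ with $0<c_1\le\frac12$ small enough. For large $d$ we have $H\gamma^{d-p}\le H\gamma^{d/2}\le\epsilon_p$, so Proposition 1(a) gives

$$N_d\le K^{M_*}N_{d-\lfloor c_1d^{1/\tau}\rfloor}.$$

This recursion reaches a bounded depth after $O(\log d)$ iterations if $\tau=1$, and after $O(d^{1-1/\tau})$ iterations if $\tau>1$. This proves the bounds on $N_d$, and (1) gives those on $R(n)$. □

## 4 Typical dynamics

Now let $X=[0,1]^m$, and let $f^0_a:X\to\mathbb R^m$ be arbitrary Lipschitz maps. Extend them to $\mathbb R^m$ by composing with the projection onto $X$, and let $f$ be their perturbation. Trajectories are then defined even if they leave $X$. Let $L\ge2$ bound the Lipschitz constants of all realizations, and put $\rho_j=3L2^{-j}$.

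### 4.1 The probability of near-returns

**Lemma 4.** *Fix $z\in\mathbb R^m$, a word $u$ of length $p\ge1$, a level $j$ and $\delta\le2^{-j}$. Conditionally on the coefficients of levels below $j$,*

$$\mathbb P\big(|z_p-z|\le\delta\ \text{ and }\ |z_q-z|>\rho_j\text{ for all }0<q<p\big)\le(\delta/\alpha_j)^m.$$

*Proof.* Condition on all levels other than $j$. Reveal the level-$j$ coefficients only as they are needed: to compute $z_{t+1}$, reveal those of the bumps of action $a_t$ that are nonzero at $z_t$. Stop when $z_{p-1}$ is known, and consider the bump at $z_{p-1}$ for action $a_{p-1}$.

Suppose that its coefficients were revealed at a time $t<p-1$. Then $a_t=a_{p-1}$ and $|z_t-z_{p-1}|\le2^{1-j}$, so $|z_{t+1}-z_p|\le2L2^{-j}$. Now $|z_p-z|\le\delta$ would imply $|z_{t+1}-z|\le\rho_j$, so the event fails.

Otherwise its $m$ coefficients are still independent and uniform. Given all the others, $z_p$ is uniform on a cube of side $2\alpha_j$, which gives the bound. □

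When $k=1$, the amplitude of a bump is almost proportional to its width. The small probability of an earlier close return then pays for the use of a small bump, and we can drop the condition on earlier returns.

**Lemma 5.** *Let $k=1$ and $\eta>0$. There is $C$ such that, for all $z$, all nonempty $u$, all integers $\ell\ge1$ and all $\delta\ge2^{-\ell}$,*

$$\mathbb P(|f_u(z)-z|\le\delta)\le C^{|u|}\,2^{\ell\eta/2}\,\delta^m.$$

*Proof.* Fix $\ell$. Let $S_p\ge1$ be the least constant such that the probability is at most $S_p\delta^m$ for all $z$, all $1\le|u|\le p$ and all $\delta\ge2^{-\ell}$. Put $S_0=1$. We show that

$$S_p\le C^p\,\ell^{2m+1}S_{\lfloor p/2\rfloor}.\tag{4}$$

Fix $z,u,\delta$. We may assume $\delta\le\frac12$. Define $J\in\{1,\dots,\ell\}$ by $2^{-J-1}<\delta\le2^{-J}$. Let $D=\min_{0<q<|u|}|z_q-z|$, with $D=\infty$ if $|u|=1$.

Suppose that $|f_u(z)-z|\le\delta$ and $D\le\rho_{j-1}$, where $2\le j\le J+1$. Cut $u$ at a time attaining $D$. The shorter piece $y$ satisfies $|f_y(z)-z|\le L^p\rho_{j-1}+\delta$. Let $f^{<j}$ be the dynamics obtained by deleting levels $j$ and above. It differs from $f$ by at most $C2^{-j}$, so $|f_y^{<j}(z)-f_y(z)|\le C^p2^{-j}$. For a suitable constant $C_1\ge2$, the following event therefore occurs:

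$A_j$: some nonempty prefix or suffix $y$ of $u$, of length at most $p/2$, satisfies $|f^{<j}_y(z)-z|\le C_1^p2^{-j}$.

This event depends only on the levels below $j$. Comparing $f^{<j}$ with $f$ once more, and summing over the at most $p$ choices of $y$, gives

$$\mathbb P(A_j)\le C^pS_{\lfloor p/2\rfloor}2^{-jm}.$$

The definition of $S_{\lfloor p/2\rfloor}$ applies here because the radius used is at least $2^{1-j}\ge2^{-\ell}$.

Distinguish the cases $D>\rho_1$, $\ \rho_j<D\le\rho_{j-1}$ for some $2\le j\le J$, and $D\le\rho_J$. By Lemma 4,

$$\mathbb P(|f_u(z)-z|\le\delta)\le\Big(\frac\delta{\alpha_1}\Big)^m+\sum_{j=2}^J\mathbb P(A_j)\Big(\frac\delta{\alpha_j}\Big)^m+\mathbb P(A_{J+1}).$$

Since $2^{-j}/\alpha_j=j^2/\sigma$ and $2^{-J-1}<\delta$, this proves (4).

Iterating (4) gives $S_p\le C^{2p}\ell^{\,b}$ with $b=(2m+1)(1+\log_2p)$. With $\eta'=\frac12\eta\log2$, we have $\ell^{\,b}\le(b/\eta')^be^{\eta'\ell}$. Finally $(b/\eta')^b\le C^p$, because $b=O(1+\log p)$. □

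**Proposition 2.** *Almost surely:*

*(a) for any $k\le\infty$, $f$ has at most countably many periodic states in $X$;*

*(b) if $k<\infty$, then for every $\eta>0$ there is $\nu$ such that $f$ is $(\eta,\nu)$-sparse;*

*(c) if $k=1$, then $f$ is $(\eta,1)$-sparse for every $\eta>0$.*

*Proof.* Let $|u|=p$, $\delta=2^{-\ell}$ and $\delta'=2L^p\delta$. Fix a $\delta$-net of $X$ with at most $(2/\delta)^m$ points. A net point $z$ within $\delta$ of $P_u(\delta,\rho)$ satisfies

$$|z_p-z|\le\delta',\qquad|z_q-z|>\rho-\delta'\quad(0<q<p).$$

Let $Z(u,\delta,\rho)$ count the net points with these properties. It bounds the number of balls needed to cover $P_u(\delta,\rho)$. We have

$$\mathbb E\,Z(u,\delta,\rho)\le(4L^p/\alpha_j)^m\qquad\text{whenever }\rho\ge4L2^{-j}.\tag{5}$$

Indeed, this follows from Lemma 4 if $\delta'\le2^{-j}$. Otherwise the right side exceeds the size of the net.

(a) Let $\delta\to0$ in (5). By Fatou's lemma, each set $P_u(0,4L2^{-j})$ is almost surely finite. Every periodic state belongs to one of them, as we see by stopping its word at the first return.

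(b) It suffices to treat $\eta=1,\frac12,\frac13,\dots$ Let $\nu=\eta/(2m(k+2))$, and take the least $j$ with $4L2^{-j}\le\delta^\nu$. Then (5) gives

$$\mathbb E\,Z(u,\delta,\delta^\nu)\le C^p\delta^{-\eta/2}.\tag{6}$$

With this $C$, the sum of $(2KC)^{-|u|}\delta^\eta Z(u,\delta,\delta^\nu)$ over all $u$ and $\ell$ has finite mean. Its terms are therefore almost surely bounded, which is sparsity.

(c) Lemma 5, applied with radius $\delta'$, gives (6) with $\nu=1$. We conclude as in (b). □

### 4.2 The main result

**Theorem 3.** *Let $X=[0,1]^m$ and fix $\gamma\in(0,1)$. Let $(f,r)$ be a perturbation of arbitrary Lipschitz data $(f^0,r^0)$, with any $\sigma\in(0,1]$. With probability one, if the $f_a$ map $X$ into $X$ and the rewards lie in $[0,1]$, then:*

*(a) for any $k\le\infty$, we have $\kappa=1$, and $R(n)=O(n^{-s})$ for every $s$;*

*(b) if $k<\infty$, then $R(n)\le C\exp(-(\log n)^{1+c})$ for some $C,c>0$;*

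*(c) if $k=1$, then $R(n)\le C\exp(-n^c)$ for some $C,c>0$.*

*In particular, these bounds hold for all admissible $C^k$ problems outside a shy set.*

A set is *shy* if it lies in a Borel set all of whose translates are null for some compactly supported probability measure [HSY92]. The set of admissible problems has nonempty interior, so it is not shy.

*Proof.* Condition on $f$, which is independent of $r$. Proposition 2(a) and Theorem 1(c) give $\kappa=1$. Then $N_0+\dots+N_d=e^{o(d)}$, and (1) gives (a). Parts (b) and (c) follow from the corresponding parts of Proposition 2 together with Theorem 2, where we take $\tau=1$ for (c).

In each case the conclusion comes from a growth condition on $(N_d)$. By Proposition 1(c), the admissible problems that violate it form a Borel set, which justifies the conditioning. Since $(f^0,r^0)$ is arbitrary, all translates of this set are null for the law of the perturbation. □

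**Remark 1.** The conclusion is also topologically generic. For each $s>0$, the admissible $C^k$ problems with $\kappa<\gamma^{-1/s}$ form a relatively open set, by Proposition 1(c). This set is dense: shrink the ranges of $f$ and $r$ slightly, then apply Theorem 3 with small $\sigma$. So $R(n)=O(n^{-s})$ on an open dense set, and $\kappa=1$ on a residual set.

**Remark 2.** At a fixed state, even uniform planning eventually selects an optimal first action. Theorem 3 says much more, since $R(n)$ controls the value of the whole returned sequence from every state. In case (c), $O((\log1/\epsilon)^{1/c})$ calls per step produce an $\epsilon$-optimal closed-loop policy on all of $X$.

## 5 Examples

In the first two families, the full perturbation of the dynamics is unnecessary. The third shows that some assumption on the dynamics is needed.

### 5.1 Piecewise affine systems

Let $X$ be convex and $\bar x\in X$. Suppose that each $f_a$ is Lipschitz and agrees at every point with one of finitely many affine maps. This covers saturated linear systems and models given by ReLU networks. Introduce a gain by setting $f_a^\omega=\bar x+\omega(f_a-\bar x)$.

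**Proposition 3.** *For Lebesgue almost every $\omega\in(0,1)$, the dynamics $f^\omega$ with a perturbed reward ($k<\infty$) almost surely satisfy $R(n)\le C\exp(-n^c)$ for some $C,c>0$.*

*Proof.* For $|u|=p$, the map $f_u^\omega$ agrees at every point with one of at most $C^p$ affine maps. Their linear parts are $\omega^pG$, where $G$ does not depend on $\omega$ and $\|G\|\le C^p$.

For an eigenvalue $\mu$ of $G$ and $t\le\frac12$, the inequality $|1-\omega^p\mu|\le t$ confines $\log\omega$ to an interval of length at most $3t$. By Borel–Cantelli, for almost every $\omega$ there is $C$ with $|\det(I-\omega^pG)|\ge C^{-p}$ for all $p$ and $G$. Cramer's rule gives $\|(I-\omega^pG)^{-1}\|\le C^p$.

So $\{z:|f_u^\omega(z)-z|\le\delta\}$ lies in at most $C^p$ sets of diameter at most $C^p\delta$. Thus $f^\omega$ is $(\eta,1)$-sparse for every $\eta$, and Theorem 2(a) applies. □

### 5.2 Contracting systems

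Here the gap assumed in [HM08, Remark 3] holds almost surely after a bounded transient, and we get a fully exponential rate.

**Proposition 4.** *Suppose that every $f_a$ is $\lambda$-Lipschitz with $0<\lambda<1$, and perturb only the rewards, with $k<\infty$. Almost surely $\sup_dN_d<\infty$, and so $R(n)\le Ce^{-cn}$ for some $C,c>0$.*

*Proof.* Each $f_u$ has one fixed point. By Theorem 1(c), the set $\mathcal G$ of realizations of the reward for which $W(p,0)\le K^{M_*}$ for all $p$ has probability one. Let $Y_t(r,\epsilon)$ be the set of endpoints of $\epsilon$-good trajectories of length $t$. These sets are compact and decrease with $t$. Write $Y(r,\epsilon)$ for their intersection.

Fix $r'\in\mathcal G$. Choose $p$ with $K^{M_*}\lambda^{pc_0\beta}<1$, then $\epsilon>0$ with $W(p,2\epsilon)\le K^{M_*}$ for $r'$, then $q$ with $C_0\lambda^{q\beta}\le\epsilon$. If $|u|\ge q$ and $uw$ is $\epsilon$-good from some state, then $w$ is $2\epsilon$-good from every point of $f_u(X)$. So at most $K^{q+iM_*}$ words of length $q+ip$ are $\epsilon$-good from some state. Their images cover $Y(r',\epsilon)$ and have diameter at most $\lambda^{ip}$.

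By (2) and Lemma 2, the probability that the fixed set $Y(r',\epsilon)$ contains a tie of the random reward $r$ is at most $C(K^{M_*}\lambda^{pc_0\beta})^i$ for every $i$. It is therefore zero. Moreover, $Y(r,0)\subset Y(r',\epsilon)$ whenever $\|r-r'\|_\infty<\epsilon/(2H)$. Countably many such neighborhoods cover $\mathcal G$. Hence, almost surely, $Y(r,0)$ contains no tie.

The compact sets $Y_t(r,1/t)\cap\{g\le1/t\}$ decrease to $Y(r,0)\cap\{g=0\}$, so one of them is empty, say for $t=t_0$. Choose $t_1$ with $H\gamma^{t_1}\le1/t_0$. A word counted by $N_d(x)$ is $(1/t_0)$-good before time $d-t_1$. Its actions are therefore forced at all times $t_0\le t<d-t_1$, and $N_d\le K^{t_0+t_1}$. □

### 5.3 A system that no small reward perturbation repairs

Choose $\lambda\in(0,1)$ with $\lambda/(1-\lambda)\ge4H+2$, and put $\Lambda=1/(1-\lambda)$. Let $A=\{-1,1\}$ and

$$X=\{(x,y):y\ge0,\ |x|+\Lambda y\le1\},\qquad f_a(x,y)=(x+ay,\lambda y).$$

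The set $X$ is invariant, and can be rescaled into the unit square. Every state $(x,0)$ is fixed by both actions.

**Proposition 5.** *Let $r((x,y),a)=\frac12-\frac14ax+e_a(x,y)$, where each $e_a$ is $\frac18$-Lipschitz and $|e_a|\le\frac1{16}$. At every state $z=(x,y)$ with $|x|+\frac14<\Lambda y<1-|x|$,*

$$\liminf_dN_d(z)^{1/d}\ge2^{\log\lambda/\log(\gamma\lambda)}>1.$$

*Proof.* The two rewards coincide at some $(x^*,0)$ with $|x^*|\le\frac14$. At $(x,y)$, the action moving toward $x^*$ earns at least $(|x-x^*|-y)/4$ more than the other. The rewards are $\frac12$-Lipschitz and the two successors remain $2y$ apart under common controls, so their values differ by at most $Hy$. Moving toward $x^*$ is thus the only optimal action when $\zeta=|x-x^*|/y$ exceeds $4H+1$.

An optimal step therefore replaces $\zeta$ by at most $\max(\zeta-1,4H+2)/\lambda$. This preserves the inequality $\zeta\le\Lambda$, which holds initially. After $t$ optimal steps, every continuation stays within $2\lambda^t$ of $(x^*,0)$, so all its rewards are within $\lambda^t$ of a common value. The whole word then has loss at most $2H(\gamma\lambda)^t$. Hence $N_d(z)\ge2^{d-t}$ whenever $t\le d$ and $2(\gamma\lambda)^t\le\gamma^d$. Taking the least such $t$ proves the claim. □

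## 6 Conclusions and future works

For almost every smooth control problem, the near-optimal tree has branching factor one and optimistic planning converges faster than any power of its budget. When only the reward is typical, a larger branching factor requires two optimal cycles through one state.

These results are asymptotic. The constants depend on the problem, and the exponents $c$ given by the proofs are very small for long horizons. The rewards of different actions are perturbed separately, so rewards constrained to depend on the state alone are not covered.

We have not proved the rate $\exp(-n^c)$ for almost every $C^k$ system with $2\le k<\infty$. By Theorem 2, it would follow from sparsity with some $\nu>\frac12$, which is a question about the dynamics alone. It would also be useful to extend the argument to stochastic transitions with finitely many successors.
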